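# A SHORT PROOF OF THE LOCAL CONVERGENCE OF NEWTON'S METHOD ON TWO-STEP NILPOTENT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a connected, simply connected two-step nilpotent Lie group with Lie algebra $\mathscr N$. Dali and Guediri obtained a convergence radius and quadratic error bounds for Newton's method near a nondegenerate zero of a $C^1$-mapping $f:N\to\mathscr N$ whose differential satisfies a radius Lipschitz condition with $L$ average. We give a shorter, self-contained proof of their theorem, with the same radius and constants, under the normalization $\|[U,V]\|\le\|U\|\|V\|$ that their proof also uses. Our argument needs no estimate of the length of the Newton step. It also gives a sharper bound, which extends to every norm when the norm of the bracket is included. An example shows that the normalization cannot be omitted from the original statement.

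**Keywords.** Convergence radius; Lipschitz condition with $L$ average; Newton's method; Two-step nilpotent Lie group.

## 1. Introduction

A basic question about Newton's method is how close to a zero one must start to be sure of quadratic convergence. In Banach spaces, Wang [1] answered it under a Lipschitz condition with $L$ average, which covers both the classical Lipschitz condition and the $\gamma$-condition; see also Ferreira [2] for a treatment by majorant functions. For a mapping from a Lie group to its Lie algebra, Owren and Welfert [3] introduced a Newton iteration that moves along one-parameter subgroups. Convergence balls on general Lie groups were studied by He, Wang, and Yao [4] and by Argyros and Hilout [5], among others. Dali, Li, and Wang [6] considered the Heisenberg group, and Dali and Guediri [7] treated simply connected two-step nilpotent groups.

Our aim is to simplify the proof of the main result of the last paper, [7, Theorem 3.1]. Let $x^*$ be the zero, $x^*\exp U$ the current iterate, and $V$ the Newton step. The next iterate is $x^*\exp U_+$, where
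$$U_+=U+V+\tfrac12[U,V].$$
The sum $U+V$ is estimated as in a Banach space, so the only issue is the bracket. In [7], it is rewritten as $[U_+,V]$, a second integral estimate is used to bound $\|V\|$, and the resulting inequality is solved for $\|U_+\|$. A lemma on the rate function is then taken from [6]. The only other argument that we know, [7, Remark 3.1], avoids the implicit inequality, but it still requires the bound for $\|V\|$ and ends with weaker error estimates.

We use instead that $[U,V]=[U,U+V]$, so that
$$U_+=W+\tfrac12[U,W],\qquad W:=U+V. \tag{1.1}$$
Thus the new error is a linear image of the classical error $W$, and only $W$ has to be estimated. The second integral estimate, the bound for $\|V\|$, and the implicit inequality all disappear, and no lemma from [6] or [7] is needed. The estimate of $W$ and the closing induction are the standard ones of [1] (see also [2] and [7, (3.12)]), and we include their proofs. The simplification lies in the use of (1.1).

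Section 2 fixes the notation. Section 3 contains the proof, together with a sharper statement for an arbitrary norm. Section 4, which is not needed for the proof, treats two special cases and gives an example on the role of the norm.

## 2. Preliminaries

Throughout, $N$ is a connected, simply connected Lie group whose finite-dimensional real Lie algebra $\mathscr N$ satisfies $[[\mathscr N,\mathscr N],\mathscr N]=0$. We need only the following standard facts (see, e.g., [8]): the map $\exp:\mathscr N\to N$ is a diffeomorphism, and
$$\exp U\exp V=\exp\bigl(U+V+\tfrac12[U,V]\bigr),\qquad U,V\in\mathscr N. \tag{2.1}$$

Fix a norm on $\mathscr N$, and let $\kappa\ge0$ be the least constant such that
$$\|[U,V]\|\le\kappa\|U\|\|V\|,\qquad U,V\in\mathscr N. \tag{2.2}$$
For $x\in N$ and $r>0$, put $C_r(x):=\{x\exp U:\|U\|<r\}$.

**Remark 2.1.** The normalization $\kappa\le1$ is not listed among the hypotheses of [7], but it is used there, in the display following (3.13) and again in Remark 3.1. We state it explicitly. Any norm satisfies it after rescaling, and Example 4.1 shows that the theorem is false if it is omitted.

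For a $C^1$-mapping $f:N\to\mathscr N$, the linear map $\mathrm df_x:\mathscr N\to\mathscr N$ is given by $\mathrm df_xU:=\frac{\mathrm d}{\mathrm ds}\big|_{s=0}f(x\exp sU)$. The fundamental theorem of calculus gives
$$f(x\exp U)-f(x)=\int_0^1\mathrm df_{x\exp\tau U}\,U\,\mathrm d\tau. \tag{2.3}$$

## 3. Newton's Method and Its Convergence

We study the iteration
$$x_{k+1}=x_k\exp\bigl(-\mathrm df_{x_k}^{-1}f(x_k)\bigr),\qquad k=0,1,\dots. \tag{3.1}$$
Let $L:[0,R)\to[0,\infty)$ be nondecreasing, with $\int_0^RL(s)\,\mathrm ds\ge1$. For $0\le t<R$, set
$$a(t):=\int_0^tL(s)\,\mathrm ds,\qquad b(t):=\int_0^1L(\tau t)\,\tau\,\mathrm d\tau.$$
Both functions are nondecreasing, and $b(t)t^2=\int_0^tL(s)s\,\mathrm ds$.

**Definition 3.1** ([1, 7])**.** Let $0<r\le R$, and let $\mathrm df_{x^*}$ be invertible. The *radius Lipschitz condition with $L$ average* on $C_r(x^*)$ is the requirement that
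$$\bigl\|\mathrm df_{x^*}^{-1}(\mathrm df_{x^*\exp U}-\mathrm df_{x^*\exp\tau U})\bigr\|\le\int_{\tau\|U\|}^{\|U\|}L(s)\,\mathrm ds \tag{3.2}$$
whenever $\|U\|<r$ and $0\le\tau\le1$.

**Lemma 3.1.** *Let $f:N\to\mathscr N$ be $C^1$, with $f(x^*)=0$ and $\mathrm df_{x^*}$ invertible, and assume (3.2) on $C_r(x^*)$. Let $x=x^*\exp U$, where $t:=\|U\|<r$ and $a(t)<1$. Then $\mathrm df_x$ is invertible, and the Newton iterate $x^*\exp U_+$ that follows $x$ satisfies*
$$\|U_+\|\le\frac{1+\kappa t/2}{1-a(t)}\,b(t)\,t^2. \tag{3.3}$$

*Proof.* Replacing $f$ by $\mathrm df_{x^*}^{-1}f$ changes neither (3.1) nor (3.2), so we may assume that $\mathrm df_{x^*}=I$. By (3.2) with $\tau=0$, we have $\|\mathrm df_xY\|\ge(1-a(t))\|Y\|$ for all $Y\in\mathscr N$. Hence $\mathrm df_x$ is injective, and therefore invertible. Put $W:=U-\mathrm df_x^{-1}f(x)$. By (2.3), (3.2), and an exchange of the order of integration,
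$$\begin{aligned}
(1-a(t))\|W\|\le\|\mathrm df_xW\|&=\Bigl\|\int_0^1(\mathrm df_x-\mathrm df_{x^*\exp\tau U})U\,\mathrm d\tau\Bigr\|\\
&\le t\int_0^1\!\!\int_{\tau t}^tL(s)\,\mathrm ds\,\mathrm d\tau=b(t)t^2.
\end{aligned}$$
The next iterate is $x^*\exp U\exp(W-U)$. Since $[U,U]=0$, formula (2.1) gives $U_+=W+\frac12[U,W]$. Thus $\|U_+\|\le(1+\kappa t/2)\|W\|$, which proves (3.3). $\square$

We now recall the constants of [7]. The function
$$\chi(t):=1-a(t)-\frac12\int_0^tL(s)(t-s)\,\mathrm ds-\frac t2$$
is continuous and strictly decreasing, equals $1$ at $0$, and is negative near $R$. Let $\bar r_0$ be its zero, and put
$$q(t):=\frac{\frac1t\int_0^tL(s)s\,\mathrm ds}{\chi(t)}=\frac{b(t)\,t}{\chi(t)}\quad(0<t<\bar r_0),\qquad r_1:=\sup\{t\in(0,\bar r_0):q(t)<1\}.$$
Since $b/\chi$ is nondecreasing on $(0,\bar r_0)$, we have $r_1>0$ and $q<1$ on $(0,r_1)$. For the same reason, any solution of $q(t)=1$ equals $r_1$, so this is the radius of [7].

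**Theorem 3.1** ([7, Theorem 3.1])**.** *Assume that $\kappa\le1$. Let $f:N\to\mathscr N$ be $C^1$, with $f(x^*)=0$ and $\mathrm df_{x^*}$ invertible, and assume (3.2) on $C_r(x^*)$, where $0<r\le r_1$. Then, for every $x_0\in C_r(x^*)$, the iteration (3.1) is well defined and converges quadratically to $x^*$. More precisely, write $x_k=x^*\exp U_k$. If $x_0\ne x^*$, then $q_0:=q(\|U_0\|)<1$ and, for all $k\ge0$,*
$$\|U_{k+1}\|\le\frac{q_0}{\|U_0\|}\|U_k\|^2 \tag{3.4}$$
*and*
$$\|U_k\|\le q_0^{2^k-1}\|U_0\|. \tag{3.5}$$

*Proof.* If $x_0=x^*$, the sequence is constant. Otherwise $t_0:=\|U_0\|$ lies in $(0,r_1)$, so $q_0<1$. For $0\le t\le t_0$, we have $0<\chi(t_0)\le\chi(t)\le1$, and hence
$$0<(1+t/2)\,\chi(t_0)\le\chi(t)+t/2\le1-a(t).$$
Consequently,
$$a(t)<1\quad\text{and}\quad\frac{1+\kappa t/2}{1-a(t)}\,b(t)\le\frac{q_0}{t_0}\qquad(0\le t\le t_0), \tag{3.6}$$
because $\kappa\le 1$, $b(t)\le b(t_0)$, and $b(t_0)/\chi(t_0)=q_0/t_0$.

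Suppose that $x_k$ is defined and satisfies (3.5), as is the case for $k=0$. Then $\|U_k\|\le t_0$. By Lemma 3.1 and (3.6), the point $x_{k+1}$ is defined and
$$\|U_{k+1}\|\le\frac{q_0}{t_0}\|U_k\|^2\le q_0^{2^{k+1}-1}t_0.$$
This proves (3.4) and (3.5) by induction. In particular, $U_k\to0$, so $x_k\to x^*$. $\square$

The same lemma gives a version of the theorem for every norm, in which $\chi$ does not appear. For $0<t<R$ with $a(t)<1$, put
$$\hat q(t):=\Bigl(1+\frac{\kappa t}{2}\Bigr)\frac{b(t)\,t}{1-a(t)}.$$

**Theorem 3.2.** *Let $\kappa$ be arbitrary, and let $f$, $x^*$, and $r$ be as in Lemma 3.1. Let $x_0=x^*\exp U_0$, where $t_0:=\|U_0\|\in(0,r)$ satisfies $a(t_0)<1$ and $\hat q(t_0)<1$. Then (3.1) is well defined and converges to $x^*$, and (3.4) and (3.5) hold with $q_0:=\hat q(t_0)$.*

*Proof.* Since $a$ and $b$ are nondecreasing, (3.6) holds with this value of $q_0$. The induction above used only Lemma 3.1, (3.6), and $q_0<1$. $\square$

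**Remark 3.1.** If $\kappa\le1$, the inequality $(1+t/2)\chi(t)\le1-a(t)$ shows that $\hat q\le q$ on $(0,\bar r_0)$, so Theorem 3.2 contains Theorem 3.1. If $\kappa=0$, then $\hat q$ is Wang's rate function for Banach spaces [1]; see also [2, Theorem 14].

## 4. Applications

We compute the radii given by Theorem 3.2 in two standard cases, and then examine the factor $1+\kappa t/2$. In both corollaries, $\kappa$ is arbitrary, $f$ is $C^1$, $f(x^*)=0$, and $\mathrm df_{x^*}$ is invertible.

### 4.1. The classical Lipschitz condition

**Corollary 4.1.** *Assume that (3.2) holds on $C_r(x^*)$ with a constant $L>0$, where*
$$0<r\le\frac{4}{3L+\sqrt{9L^2+4\kappa L}}.$$
*Then (3.1) is well defined and converges quadratically to $x^*$ for every $x_0\in C_r(x^*)$.*

*Proof.* Here $a(t)=Lt$ and $b(t)=L/2$. The conditions $a(t)<1$ and $\hat q(t)<1$ together say that $(1+\kappa t/2)Lt/2<1-Lt$. This is $\kappa Lt^2+6Lt<4$, which holds for $0<t<r$. Now apply Theorem 3.2. $\square$

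For $\kappa\le1$, this radius is larger than the radius $4/\bigl(3L+1+\sqrt{(3L+1)^2+4L}\bigr)$ of [7, Corollary 4.1].

### 4.2. The $\gamma$-condition

Let $\gamma>0$. The $\gamma$-condition implies (3.2) with $L(s)=2\gamma/(1-\gamma s)^3$ on $[0,1/\gamma)$; see [7, Proposition 4.1]. We assume only this consequence.

**Corollary 4.2.** *Assume that (3.2) holds on $C_r(x^*)$ with $L(s)=2\gamma/(1-\gamma s)^3$, where*
$$0<r\le\frac{2}{5\gamma+\sqrt{17\gamma^2+2\kappa\gamma}}.$$
*Then (3.1) is well defined and converges quadratically to $x^*$ for every $x_0\in C_r(x^*)$.*

*Proof.* Here $a(t)=(1-\gamma t)^{-2}-1$ and $b(t)=\gamma(1-\gamma t)^{-2}$. The two conditions of Theorem 3.2 amount to $1-5\gamma t+(2\gamma^2-\kappa\gamma/2)t^2>0$, which holds for $0<t<r$. $\square$

For $\kappa\le1$, this radius is larger than the radius $2/\bigl(5\gamma+\frac12+\sqrt{17\gamma^2+3\gamma+\frac14}\bigr)$ of [7, Corollary 4.3].

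### 4.3. The role of the norm

The next example shows that the factor $1+\kappa t/2$ in (3.3) cannot be improved in general, and that the hypothesis $\kappa\le1$ cannot be omitted from Theorem 3.1.

**Example 4.1.** Let $0<\kappa\le L$ be constants. Take the Heisenberg algebra with basis $X,Y,Z$, where $[X,Y]=\kappa Z$ and $Z$ is central. For $U=\xi X+\eta Y+\zeta Z$, put $\|U\|:=|\xi|+|\eta|+|\zeta|$. Then $\kappa$ is the least constant in (2.2).

Fix $0<\varepsilon<1/3$ and put $c:=1-3\varepsilon$. Let $\psi(s):=s(1-|s|/\varepsilon)^2$ for $|s|\le\varepsilon$, and $\psi(s):=0$ otherwise. This function is $C^1$ and satisfies
$$\psi(0)=0,\qquad\psi'(0)=1,\qquad|\psi'(s)|\le1,\qquad|2\psi(s)-s\psi'(s)|\le3\varepsilon.$$
Define $\phi(\xi,\eta):=\xi^2\bigl(c/2+\psi(\eta/\xi)\bigr)$ for $\xi\ne0$, and $\phi(0,\eta):=0$. For $\xi\neq0$ and $s=\eta/\xi$,
$$\phi_\xi=\xi\bigl(c+2\psi(s)-s\psi'(s)\bigr),\qquad\phi_\eta=\xi\psi'(s).$$
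Both derivatives are homogeneous of degree one and bounded in absolute value by $|\xi|$. As $\phi=O(\xi^2)$, it follows that $\phi$ is $C^1$ on $\mathbb R^2$, with zero gradient on $\xi=0$. Set
$$f(\exp U):=\xi X+\bigl(\eta-L\phi(\xi,\eta)\bigr)Y+\bigl(\zeta-\tfrac\kappa2\xi\eta\bigr)Z,$$
and let $x^*$ be the identity element.

By (2.1), the left-invariant vector fields of $X,Y,Z$ are $\partial_\xi-\frac\kappa2\eta\,\partial_\zeta$, $\partial_\eta+\frac\kappa2\xi\,\partial_\zeta$, and $\partial_\zeta$. Therefore $E(U):=\mathrm df_{\exp U}-I$ satisfies
$$E(U)X=-L\phi_\xi Y-\kappa\eta Z,\qquad E(U)Y=-L\phi_\eta Y,\qquad E(U)Z=0.$$
Hence $\|E(U)\|\le L|\xi|+\kappa|\eta|\le L\|U\|$ and $E(\tau U)=\tau E(U)$ for $\tau\ge0$. It follows that $\mathrm df_{x^*}=I$ and that (3.2) holds for all $U$, with the constant $L$.

Now start from $U_0=tX$, where $0<t<1/L$. Then $\mathrm df_{x_0}U_0-f(x_0)=-\frac12cLt^2Y$ and $\mathrm df_{x_0}Y=(1-Lt)Y$. By (1.1),
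$$U_1=-\frac{cLt^2}{2(1-Lt)}\Bigl(Y+\frac{\kappa t}{2}Z\Bigr).$$
Thus $\|U_1\|$ is exactly $c$ times the right-hand side of (3.3), and $c$ can be arbitrarily close to $1$.

Finally, take $\kappa=L=10$, $t=1/20$, and $c=9/10$. Then $\chi(t)=15/32$ and $q(t)=8/15$, so $t<r_1$. However,
$$\|U_1\|=\tfrac9{16}\|U_0\|>\tfrac8{15}\|U_0\|=q(\|U_0\|)\|U_0\|.$$
Estimate (3.4) of Theorem 3.1 therefore fails at $k=0$, although every hypothesis other than $\kappa\le1$ is satisfied.

## References

[1] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal. 20 (2000), 123-134.

[2] O.P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534.

[3] B. Owren, B. Welfert, The Newton iteration on Lie groups, BIT 40 (2000), 121-145.

[4] J. He, J. Wang, J.C. Yao, Local convergence of Newton's method on Lie groups and uniqueness balls, Abstr. Appl. Anal. 2013 (2013), 367161.

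[5] I.K. Argyros, S. Hilout, Enlarging the convergence ball of Newton's method on Lie groups, J. Numer. Anal. Approx. Theory 44 (2015), 11-24.

[6] B. Dali, C. Li, J. Wang, Local convergence of Newton's method on the Heisenberg group, J. Comput. Appl. Math. 300 (2016), 217-232.

[7] B. Dali, M. Guediri, Local convergence of the Newton's method in two step nilpotent Lie groups, J. Nonlinear Var. Anal. 6 (2022), 199-212.

[8] V.S. Varadarajan, Lie Groups, Lie Algebras, and Their Representations, Graduate Texts in Mathematics 102, Springer, New York, 1984.
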